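\documentclass[11pt]{article}
\usepackage[margin=0.8in]{geometry}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage{enumitem}
\usepackage{amsfonts,amssymb,mathtools,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{application}{Application}

\newcommand{\alloc}{\mathcal{A}}
\newcommand{\vtrue}{v^*}
\newcommand{\vest}{\hat{v}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\Envy}{Envy}

\title{Fair Division from Few Inaccurate Answers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
To divide $m$ indivisible items fairly among $n\le m$ agents, one has to ask the agents what they like. Their answers are inaccurate, and each agent will answer only so many questions. We determine, up to factors polylogarithmic in $m$, how much envy these two limitations force when valuations are additive and item values lie in $[0,1]$. The answer depends on $n$ and $m$ only through the bundle size $k=m/n$.

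Our main result is a randomized polynomial-time algorithm that adaptively asks each agent about only $O(k\log^7 n)$ items. If every answer is within $\varepsilon$ of the truth, and the errors do not depend on the algorithm's coins, then the maximum envy is $\widetilde O(1+\varepsilon\sqrt k)$ with high probability. Reading all $nm$ answers cannot improve this by more than polylogarithmic factors. Together with a matching lower bound, the algorithm shows that the optimal worst-case expected envy after $q$ Bradley--Terry--Luce comparisons per agent is $\widetilde\Theta(1+k/\sqrt{k+q})$, for every $q$. For polylogarithmic envy, this needs about $m$ times fewer comparisons than the bound of Dang et al.\ (2026). With exact answers and arbitrary nonnegative additive valuations, $O(k\log^7 n)$ questions per agent give envy-freeness up to polylogarithmically many goods with high probability. The proofs rest on a geometric theorem which shows that a small panel of agents can evaluate each bundle on behalf of everyone, with no agent serving on many panels.
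\end{abstract}

\section{Introduction}

Since \citet{steinhaus}, the theory of fair division has asked how to share resources among people who value them differently. For indivisible goods and additive valuations, Round-Robin and envy-cycle elimination \citep{lipton} both keep the envy between any two agents within the value of one good. These procedures expect accurate information about every agent's opinion of every item. In a large market, that information is neither accurate nor complete.

\citet{dang} recently began the study of envy minimization from inaccurate cardinal reports. Suppose that there are $n$ agents and $m$ items with values in $[0,1]$, and write $k=m/n$. They show that if all $nm$ reports are within $\varepsilon$ of the truth, then Round-Robin has envy $O(1+\varepsilon k)$, and that no deterministic algorithm does better. They then build a complete pipeline from noisy pairwise comparisons in the Bradley--Terry--Luce (BTL) model: estimate every value, and run Round-Robin on the estimates. With $q=\Omega(m\log m)$ comparisons per agent, the resulting envy is $O(1+k\sqrt{m\log m/q})$.

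Behind this pipeline is a basic question: \emph{how much envy is unavoidable if each agent answers only $q$ questions, and answers them inaccurately?} One might expect that every agent must at least look at most of the items. Envy compares her bundle with all the others, and a random bundle that she has not inspected can be worth about $\sqrt k$ more than expected. We show that this expectation is wrong. Each agent needs to inspect only a polylogarithmic number of bundles' worth of items. This leads to an answer to the question, up to polylogarithmic factors, for any number of agents.

\subsection{Our Contributions}

Throughout, valuations are additive and worst-case, $m\ge n\ge2$, and each question concerns one item or one pair of items. The notation $\widetilde O$ and $\widetilde\Theta$ hides factors polylogarithmic in $m$.

\medskip\noindent\textbf{Upper bounds.} All of our upper bounds come from one randomized polynomial-time algorithm.
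\begin{itemize}[leftmargin=*]
\item The algorithm reads $O(k\log^7n)$ entries of each agent's report $\vest_i\in[-1,1]^m$ and returns a balanced allocation (Theorem~\ref{thm:main}). Let $\eta_i=\vtrue_i-\vest_i$ be the error in agent $i$'s report. The errors may be arbitrary, provided that they do not depend on the algorithm's coins. With high probability, the true envy of every agent $i$ is
\[
\widetilde O\bigl(1+\|\eta_i\|_2/\sqrt n+\|\eta_i\|_\infty\bigr).
\]
Errors of size at most $\varepsilon\le1$ thus give envy $\widetilde O(1+\varepsilon\sqrt k)$. The algorithm does not need to know $\varepsilon$, and an agent's guarantee involves only her own errors.

\item For values in $[0,1]$ and $q$ BTL comparisons per agent, we obtain envy $\widetilde O(1+k/\sqrt{k+q})$ (Application~\ref{app:btl}). So $\widetilde O(k^2)$ comparisons per agent suffice for polylogarithmic envy, where the bound of \citet{dang} calls for about $mk^2$. A similar bound holds for ratings with Gaussian noise (Application~\ref{app:gauss}).

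\item With exact answers and arbitrary nonnegative values, $O(k\log^7n)$ questions per agent give envy-freeness up to $O(\log^{11}m)$ goods with high probability (Application~\ref{app:efc}). The total number of questions is $\widetilde O(m)$, whereas implementing Round-Robin takes $\Omega(nm)$ \citep{li2025}.
\end{itemize}

\noindent\textbf{Lower bounds.} These apply to all adaptive randomized algorithms, whatever their running time.
\begin{itemize}[leftmargin=*]
\item The bounds for worst-case noise, BTL comparisons and Gaussian ratings are optimal up to polylogarithmic factors (Theorem~\ref{thm:minimax}). Moreover, $k/4$ questions per agent leave envy $\Omega(\sqrt k)$ even when the answers are exact. With exact answers, the optimal envy therefore drops from about $\sqrt k$ to polylogarithmic as the budget grows from $k/4$ to $O(k\log^7n)$.

\item Constant envy is polynomially more expensive. For a fixed integer $c$, large $n$ and $k\ge4c$, envy below $c$ requires a budget of $\Omega(kn^{1/c})$ exact answers per agent (Theorem~\ref{thm:constant}). Hence the additive polylogarithmic term in our main theorem cannot be replaced by a constant.
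\end{itemize}

\noindent\textbf{Small panels.} We deal the items into $n$ random pools and give agent $j$ half of pool $j$. To tolerate errors, this half must be only slightly biased away from a random half. Pool $j$ is shown to a small set of agents, its \emph{panel}. For any other agent $i$, the panel's answers control the part of her valuation that is a linear combination of theirs. The remaining part fluctuates in proportion to her distance from the span of the panel. We therefore need small biases that make agent $i$ prefer her own bundle to that of agent $j$ by a margin proportional to this distance. Theorem~\ref{thm:panels} shows that such biases exist for \emph{any} $n$ vectors, with panels of polylogarithmic size and with each agent on polylogarithmically many panels. This is our main technical result.

We have not optimized the constants or the powers of the logarithms. They are large, and our improvements are asymptotic. The algorithm uses $O(\log m)$ rounds of questions, and we do not know whether a single round suffices.

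\subsection{Additional Related Work}

Besides \citet{dang}, the closest work is by \citet{li2026}. They consider two agents and Gaussian ratings, under the promise that some allocation is envy-free with margin $\Delta$. For $\Delta\gg m^{1/4}$, they show that finding an envy-free allocation takes $\widetilde\Theta(m^{2.5}/\Delta^2)$ ratings. We make no such promise, and our main difficulty is the number of agents. \citet{li2025} study the number of item queries, exact or noisy, needed to reproduce the Round-Robin allocation. \citet{suksompong} shows that deterministic envy-cycle elimination for monotone valuations has query complexity $\Theta(nm)$. Other work saves questions by making them more powerful: agents evaluate or compare whole bundles exactly \citep{oh,dupre,lin}, send messages computed from their entire valuations \citep{feige}, or supply rankings of the items in advance \citep{filos}.

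With no questions at all, a random allocation has envy $\widetilde O(\sqrt k)$; see \citet{benade}. The usual way to improve on random allocation is multicolor discrepancy, which \citet{dang} use in their online model. That route looks at all $nm$ values, and the discrepancy can be $\Omega(\sqrt n)$ \citep{manurangsi}. We apply discrepancy only within a panel.

Our proofs borrow several ideas. We round with the Gram--Schmidt walk \citep{bansal}, appending identity coordinates to obtain robustness as in \citet{harshaw}. The cells in Section~\ref{sec:panels} are a smoothed form of the equal-measure power diagrams of \citet{aurenhammer}, and their offsets play the role of the payments in \citet{halpernshah}. We also use Maurey's sampling argument \citep{pisier}. Theorem~\ref{thm:panels} is related in spirit to work on low-complexity Gaussian measures \citep{eldan} and on sparsifying Gaussian suprema \citep{de,nadimpalli}, though we do not use those results.

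\section{Preliminaries}\label{sec:prelim}

The agents are $[n]$ and the items are $[m]$, where $m\ge n\ge2$ and $k=m/n$. For $f\in\R^m$ and $S\subseteq[m]$, let $f(S)=\sum_{g\in S}f(g)$. Agent $i$ has a true valuation $\vtrue_i\in\R^m$ with entries $\vtrue_{i,g}$. Logarithms are natural unless a base is shown, and $O(\cdot)$ and $\Omega(\cdot)$ hide absolute constants. Running times count real arithmetic operations and samples from standard distributions.

\paragraph{Allocations.} An allocation $\alloc=(A_1,\dots,A_n)$ partitions all of the items among the agents. It is \emph{balanced} if any two bundle sizes differ by at most one.

\paragraph{Fairness Notions.} The maximum envy of $\alloc$ is $\Envy(\alloc)=\max_{i,j}\,(\vtrue_i(A_j)-\vtrue_i(A_i))$. We allow $i=j$, so this is nonnegative. For unbounded values we use a scale-free notion.

\begin{definition}[EF$c$]
For nonnegative valuations, $\alloc$ is \emph{envy-free up to $c$ goods} if for all $i,j$ there is a set $S\subseteq A_j$ with $|S|\le c$ and $\vtrue_i(A_i)\ge\vtrue_i(A_j\setminus S)$.
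\end{definition}

\paragraph{Inaccurate Preference Models.} An algorithm asks questions adaptively. We consider three kinds of answers.
\begin{itemize}[leftmargin=*]
\item \emph{Worst-case noise.} The question $(i,g)$ returns $\vest_{i,g}$, where $|\vest_{i,g}-\vtrue_{i,g}|\le\varepsilon$. Both matrices are fixed before the algorithm tosses its coins.\footnote{If the true values may be chosen after the allocation is seen, then the lower bound of order $\varepsilon k$ in \citet{dang} applies to randomized algorithms too.}
\item \emph{Gaussian ratings.} The question $(i,g)$ returns a fresh sample from $N(\vtrue_{i,g},\sigma^2)$.
\item \emph{BTL comparisons} \citep{bradley,luce}. The question $(i,g,g')$ returns $g$ with probability $e^{\vtrue_{i,g}}/(e^{\vtrue_{i,g}}+e^{\vtrue_{i,g'}})$ and returns $g'$ otherwise, independently of earlier answers.
\end{itemize}

\paragraph{Probabilistic Tools.} We use two known results. The first is Bernstein's inequality \citep{boucheron}, which holds for sampling without replacement by Theorem~4 of \citet{hoeffding}.

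\begin{lemma}[Bernstein's inequality]\label{lem:bernstein}
Let $T$ be a uniformly random subset of size $p|G|$ of a finite set $G$. For $f\in\R^G$ and $x>0$, with probability at least $1-2e^{-x}$,
\[
|f(T)-pf(G)|\le\sqrt{2px}\,\|f\|_2+2x\|f\|_\infty .
\]
\end{lemma}

\begin{lemma}[Gram--Schmidt walk; \citealp{bansal}]\label{lem:gsw}
Given vectors $(z_g)_{g\in T}$ of Euclidean norm at most $1$ and a point $s^0\in[-1,1]^T$, a randomized polynomial-time algorithm outputs $s\in\{-1,1\}^T$ such that $Y=\sum_g(s_g-s^0_g)z_g$ satisfies $\E e^{\ip{\phi}{Y}}\le e^{20\|\phi\|_2^2}$ for every vector $\phi$.
\end{lemma}

\section{Small Panels}\label{sec:panels}

This section proves the geometric theorem that decides which agents are asked about which items. Think of $u_i$ as the valuation of agent $i$, of $L_j$ as the panel of bundle $j$, and of $\theta_j$ as the bias of that bundle. Put $h=\log(4n)$.

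\begin{theorem}[Small panels]\label{thm:panels}
There is an absolute constant $C_0\ge1$ with the following property. For any unit vectors $u_1,\dots,u_n\in\R^n$ and any $\zeta\in(0,1)$, there are sets $L_j\subseteq[n]$ with $j\in L_j$, and vectors $\theta_j\in W_j\coloneqq\spn\{u_l:l\in L_j\}$, such that:
\begin{enumerate}[label=(\alph*)]
\item each $L_j$ has at most $C_0h^4$ members, and each $i$ lies in at most $C_0h^7$ of the sets $L_j$;
\item $\|\theta_j\|_2\le C_0h^{3/2}$ for all $j$;
\item $\ip{u_i}{\theta_i-\theta_j}\ge\dist(u_i,W_j)-\zeta$ for all $i,j$.
\end{enumerate}
A randomized algorithm finds such sets and vectors in time polynomial in $n$, $1/\zeta$ and $\log(1/\delta)$. Its output always satisfies (a), and satisfies (b) and (c) with probability at least $1-\delta$.
\end{theorem}

The choice $\theta_j=u_j$ gives the margin $\frac12\|u_i-u_j\|_2^2$, which is quadratic in the distance. The content of (c) is a margin that is \emph{linear} in the distance to $W_j$.

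Section~\ref{sec:cells} divides Gaussian space into $n$ cells of similar measure. Section~\ref{sec:onecell} extracts a panel from one cell. Section~\ref{sec:load} spreads the panels over the agents and proves (a)--(c). The running time is treated in Appendix~\ref{app:time}.

\subsection{Cells of Similar Measure}\label{sec:cells}

Fix the parameters
\[
R=10\sqrt h,\qquad \Gamma=1280h,\qquad \kappa=(256\Gamma)^{-2},\qquad B=256\Gamma h/\zeta .
\]
Let $\gamma$ be the Gaussian measure on $\R\times\R^n$ with mean $\mu=(R,0)$ and identity covariance. We write $X$ for a random point of this space and $Z$ for its first coordinate. Given offsets $\psi\in\R^n$, define
\[
a_i=(-\psi_i,Bu_i),\qquad p_i(x)=\frac{e^{\ip{a_i}{x}}}{\sum_le^{\ip{a_l}{x}}},\qquad w_i=\E_\gamma p_i .
\]
The function $p_i$ is a smoothed indicator of the region where $\ip{a_i}{x}$ is largest. We call it the cell of agent $i$. We first record a standard estimate.

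\begin{lemma}\label{lem:tilt}
Let $0\le f\le1$ be a function with $w=\E_\gamma f>0$, and let $e$ be a unit vector. Then
\[
\|\E_\gamma[f\cdot(X-\mu)]\|_2\le w\sqrt{2\log(1/w)}
\qquad\text{and}\qquad
\E_\gamma[f\cdot|\ip{e}{X-\mu}|]\le w\sqrt{2\log(2/w)} .
\]
\end{lemma}
\begin{proof}
Let $\nu=f\gamma/w$ and $Y=\ip{e}{X-\mu}$. For $t>0$, Jensen's inequality gives $e^{t\E_\nu Y}\le\E_\gamma e^{tY}/w=e^{t^2/2}/w$, and likewise $e^{t\E_\nu|Y|}\le2e^{t^2/2}/w$. Optimize over $t$, and for the first claim also over $e$.
\end{proof}

\begin{lemma}\label{lem:equal}
There are offsets $\psi$ for which $\frac1{2n}\le w_j\le\frac2n$ for every $j$.
\end{lemma}
\begin{proof}
Consider $F(\psi)=\E_\gamma\log\sum_ie^{\ip{a_i}{X}}+\frac Rn\sum_i\psi_i$. The logarithm of a sum of exponentials is at least the average exponent, so $F\ge0$. We have $\partial_jF=R/n-\E_\gamma[Zp_j]$, and the Hessian of $F$ has norm at most $\E_\gamma Z^2=R^2+1$. Gradient descent therefore reaches a point with $\|\nabla F\|_2\le R/(10n)$. At this point,
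\[
0.9R/n\le\E_\gamma[Zp_j]\le1.1R/n\qquad\text{for all }j.
\]
By Lemma~\ref{lem:tilt}, $|\E_\gamma[Zp_j]-Rw_j|\le w_j\sqrt{2\log(1/w_j)}$, and the right side is increasing in $w_j$ on $(0,1/2]$. If $w_j<1/(2n)$, then $\E_\gamma[Zp_j]\le(R+\sqrt{2h})/(2n)<0.9R/n$. If $w_j>2/n$, then $\E_\gamma[Zp_j]\ge2(R-\sqrt{2h})/n>1.1R/n$. Both cases are impossible.
\end{proof}

Fix these offsets from now on, and put $\chi_i=R\psi_i/B$.

\subsection{A Panel for One Cell}\label{sec:onecell}

Some agents may already serve on too many panels, so we must be able to avoid a given set $H\subsetneq[n]$. For $i\notin H$, let
\[
p_i^H(x)=\frac{e^{\ip{a_i}{x}}}{\sum_{l\notin H}e^{\ip{a_l}{x}}},\qquad w_i^H=\E_\gamma p_i^H .
\]
These describe the cells after the agents in $H$ are deleted. Both quantities increase with $H$. The next lemma says that $H$ can be avoided whenever deleting it barely enlarges the cell of $j$. The conclusion covers the agents in $H$ as well.

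\begin{lemma}\label{lem:cell}
Suppose that $j\notin H$ and $w_j^H\le(1+\kappa)w_j$. Then there are a set $L\subseteq[n]\setminus H$ with $j\in L$ and $|L|=O(h^4)$, and a vector $\vartheta\in W=\spn\{u_l:l\in L\}$ with $\|\vartheta\|_2\le3\sqrt h$, such that
\begin{equation}\label{eq:cell}
\ip{u_j}{\vartheta}-\chi_j\ \ge\ \ip{u_i}{\vartheta}-\chi_i+\frac{\dist(u_i,W)-\zeta}{64\Gamma}\qquad\text{for all }i\in[n].
\end{equation}
\end{lemma}

\begin{proof}
Define the probability measures $\nu=p_j\gamma/w_j$ and $\nu'=p_j^H\gamma/w_j^H$. Both have density at most $2n$ with respect to $\gamma$, and $\nu\le(1+\kappa)\nu'\le2\nu'$.

Let $s_i(x)=\ip{a_j-a_i}{x}$. Then $\E_\nu e^{-s_i}=w_i/w_j\le2n$ for all $i$, and $\E_{\nu'}e^{-s_i}=w_i^H/w_j^H\le2n$ for $i\notin H$. By Jensen's inequality, the negative part of $s_i$ has mean at most $\log(1+2n)\le h$ in both cases. Hence
\begin{equation}\label{eq:neg}
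\E_\nu|s_i|\le\E_\nu s_i+2h\quad(i\in[n]),\qquad\qquad \E_{\nu'}|s_i|\le\E_{\nu'}s_i+2h\quad(i\notin H).
\end{equation}

We grow $L$ from $\{j\}$. For the current $L$ and its span $W$, let $\Pi$ be the orthogonal projection of $\R\times\R^n$ onto $\{0\}\times W^\perp$, and let
\[
\rho_i=\|\Pi(a_j-a_i)\|_2=B\dist(u_i,W).
\]
The numbers $\rho_i$ can only decrease as $L$ grows.

\paragraph{Step 1: the cell is thin in few directions.} For $i\notin H$, fix any number $b_i$ with $\E_{\nu'}|s_i|\le b_i\le\E_{\nu'}|s_i|+1$. While some $i\notin H$ has $\rho_i>64b_i$, add it to $L$.

Suppose that $i_1,\dots,i_D$ are added in this order, and let $r_t$ be the value of $\rho_{i_t}$ just before $i_t$ is added. By Markov's inequality, the event $E_t=\{|s_{i_t}|\le r_t/16\}$ has $\nu'$-probability at least $3/4$. So with $\nu'$-probability at least $1/2$, at least $D/2$ of these events occur.

Under $\gamma$, conditioned on $s_{i_1},\dots,s_{i_{t-1}}$, the variable $s_{i_t}$ is Gaussian with standard deviation at least $r_t$. The conditional probability of $E_t$ is thus at most $1/16$, and the $\gamma$-probability that at least $D/2$ events occur is at most $2^D16^{-D/2}=2^{-D}$. It follows that $1/2\le2n\cdot2^{-D}$, so $D\le2h$.

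At the end of this step, \eqref{eq:neg} gives
\begin{equation}\label{eq:thick}
\rho_i\le64(\E_{\nu'}s_i+3h)\qquad\text{for all }i\notin H.
\end{equation}

\paragraph{Step 2: a weighted sum of the distances is small.} We have $\nabla\log p_j^H=\sum_{i\notin H}p_i^H(a_j-a_i)$. For a bounded Lipschitz function $\phi$, Gaussian integration by parts gives
\begin{equation}\label{eq:stein}
\E_{\nu'}[\phi\cdot(X-\mu)]=\E_{\nu'}[\nabla\phi]+\sum_{i\notin H}\E_{\nu'}[\phi\,p_i^H]\,(a_j-a_i).
\end{equation}
Let $M_i=\E_{\nu'}p_i^H$. These weights are nonnegative and sum to one. Taking $\phi=1$ yields
\[
y\coloneqq\E_{\nu'}X-\mu=\sum_{i\notin H}M_i(a_j-a_i).
\]
By Lemma~\ref{lem:tilt}, $\|y\|_2\le\sqrt{2h}$. Since each $s_i$ is linear,
\[
\sum_{i\notin H}M_i\,\E_{\nu'}s_i=\ip{y}{y+\mu}\le2h+R\sqrt{2h}\le17h .
\]
Combining this with \eqref{eq:thick}, we obtain
\begin{equation}\label{eq:gamma}
\sum_{i\notin H}M_i\rho_i\le64\cdot20h=\Gamma .
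\end{equation}
This inequality remains true when $L$ grows further.

\paragraph{Step 3: few agents nearly span the barycenter.} If $\Pi y\ne0$, then by \eqref{eq:gamma} it is a convex combination of the unit vectors $\Pi(a_j-a_i)/\rho_i$, with $i\notin H$ and $\rho_i>0$, multiplied by a scalar in $(0,\Gamma]$. Draw $D'=\lceil\Gamma^2/\kappa\rceil$ of these unit vectors independently, according to the weights of the combination. Their average has mean squared error at most $1/D'$. For some outcome, therefore, $\Pi y$ is within $\sqrt\kappa$ of the span of the drawn vectors. Add the corresponding agents to $L$. The new projection annihilates the drawn vectors, so now $\|\Pi y\|_2\le\sqrt\kappa$. This is the final set $L$, and $|L|\le1+2h+D'=O(h^4)$.

Let $\bar x=\E_\nu X$ and $t=1-w_j/w_j^H\le\kappa$. The function $f=p_j^H-p_j$ takes values in $[0,1]$ and has $\E_\gamma f=tw_j^H$. Moreover,
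\[
y=(1-t)(\bar x-\mu)+\E_\gamma[f\cdot(X-\mu)]/w_j^H .
\]
The last term vanishes if $t=0$. Otherwise, Lemma~\ref{lem:tilt} bounds its norm by $t\sqrt{2h+2\log(1/t)}\le t\sqrt{2h}+\sqrt{2t}\le3\sqrt\kappa$. Since $\Pi\mu=0$ and $t\le1/2$,
\begin{equation}\label{eq:bary}
\|\Pi\bar x\|_2\le8\sqrt\kappa=\frac1{32\Gamma}.
\end{equation}

\paragraph{Step 4: the margin.} We claim that every $i\in[n]$, including those in $H$, satisfies $\E_\nu|s_i|\ge\rho_i/(16\Gamma)$. Assume that $\rho_i>0$. Let $e=\Pi(a_j-a_i)/\rho_i$ and $r=\rho_i/(8\Gamma)$, and let $\phi$ be $s_i/r$ truncated to $[-1,1]$. The derivative of $\phi$ in direction $e$ is $\rho_i/r=8\Gamma$ where $|s_i|<r$, and is zero where $|s_i|>r$. Also, $|\ip{e}{a_j-a_l}|\le\rho_l$ for every $l$. Take the inner product of \eqref{eq:stein} with $e$, and apply Lemma~\ref{lem:tilt} and \eqref{eq:gamma}:
\[
8\Gamma\cdot\nu'(|s_i|<r)\le\E_{\nu'}|\ip{e}{X-\mu}|+\sum_{l\notin H}M_l\rho_l\le\sqrt{2h}+\Gamma\le2\Gamma .
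\]
Thus $\nu(|s_i|<r)\le2\nu'(|s_i|<r)\le1/2$, which gives $\E_\nu|s_i|\ge r/2$ and proves the claim.

By \eqref{eq:neg}, $s_i(\bar x)\ge\rho_i/(16\Gamma)-2h$. By \eqref{eq:bary}, $|s_i(\Pi\bar x)|\le\rho_i/(32\Gamma)$. Write $\bar x-\Pi\bar x=(\bar z,\bar u)$, so that $\bar u\in W$. Then
\[
B\ip{u_j-u_i}{\bar u}-\bar z(\psi_j-\psi_i)=s_i(\bar x-\Pi\bar x)\ge\frac{B\dist(u_i,W)}{32\Gamma}-2h .
\]
Lemma~\ref{lem:tilt} gives $\|\bar u\|_2\le\sqrt{2h}$ and $|\bar z-R|\le\sqrt{2h}$, so $R/\bar z\in[1/2,2]$. Set $\vartheta=R\bar u/\bar z$, which has norm at most $3\sqrt h$. Multiplying the last display by $R/(B\bar z)$ gives \eqref{eq:cell}, because $4h/B=\zeta/(64\Gamma)$.
\end{proof}

\subsection{Spreading the Load}\label{sec:load}

\begin{proof}[Proof of Theorem~\ref{thm:panels} (a)--(c)]
Let $d_0=O(h^4)$ be the bound on $|L|$ in Lemma~\ref{lem:cell}, and let $N=\lceil18d_0/\kappa\rceil$. We assign panels in rounds. In one round, we go through the set $U$ of agents that have no panel yet. At any moment, $H$ is the set of agents that have joined $N$ panels \emph{in this round}. We treat $j\in U$ as follows.
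\begin{itemize}
\item If $j\notin H$ and $w_j^H\le(1+\kappa/2)w_j$, we obtain $(L_j,\vartheta_j)$ from Lemma~\ref{lem:cell}.
\item If $j\in H$ or $w_j^H>(1+\kappa)w_j$, we skip $j$.
\item In the remaining case, we may do either.
\end{itemize}

Let $H^*$ be the set $H$ at the end of the round. Counting memberships gives $|H^*|\le d_0|U|/N\le\kappa|U|/18$. A skipped agent $j\notin H^*$ has $w_j^{H^*}-w_j>\kappa w_j/2\ge\kappa/(4n)$. On the other hand, the nonnegative increases satisfy
\[
\sum_{j\notin H^*}(w_j^{H^*}-w_j)=\sum_{i\in H^*}w_i\le2|H^*|/n .
\]
So at most $(1+8/\kappa)|H^*|\le|U|/2$ agents are skipped. There are thus $O(h)$ rounds, and each agent joins $O(hN)=O(h^7)$ panels. This proves (a).

It remains to remove the offsets from \eqref{eq:cell}. Let $\pi_j=\ip{u_j}{\vartheta_j}-\chi_j$ and $\pi^*=\max_j\pi_j$. By \eqref{eq:cell}, for all $i,j$,
\[
\pi_j\ge\pi_i+\ip{u_i}{\vartheta_j-\vartheta_i}-1\ge\pi_i-7\sqrt h .
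\]
Define $\theta_j=64\Gamma\,(\vartheta_j+(\pi^*-\pi_j)u_j)\in W_j$. Its norm is at most $640\Gamma\sqrt h$, which proves (b). Finally, $\ip{u_i}{\theta_i}=64\Gamma(\chi_i+\pi^*)$, while \eqref{eq:cell} and $\ip{u_i}{u_j}\le1$ give
\[
\ip{u_i}{\theta_j}\le64\Gamma(\chi_i+\pi^*)-\dist(u_i,W_j)+\zeta .
\]
This proves (c).
\end{proof}

\section{Allocation from Few Inaccurate Answers}\label{sec:main}

We now state our main theorem. Section~\ref{sec:algorithm} describes the algorithm, Section~\ref{sec:analysis} analyzes it, and Section~\ref{sec:applications} gives three applications.

\begin{theorem}[Upper bound for worst-case noise]\label{thm:main}
Let $\delta\in(0,1/2]$ and $\ell=\log(2m/\delta)$. Given query access to $\vest\in[-1,1]^{n\times m}$, Algorithm~\ref{alg:main} runs in polynomial time, reads at most $q_0=O(k\log^7n)$ entries of each $\vest_i$, and returns a balanced allocation. For any fixed vectors $\eta_1,\dots,\eta_n\in\R^m$, with probability at least $1-\delta$, all $i,j,j'\in[n]$ satisfy
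\begin{align}
\vest_i(A_j)-\vest_i(A_i)&\le O(\ell^{11}),\label{eq:reported}\\
|\eta_i(A_j)-\eta_i(A_{j'})|&\le O(\ell^5)\cdot\bigl(\|\eta_i\|_2/\sqrt n+\sqrt\ell\,\|\eta_i\|_\infty\bigr).\label{eq:robust}
\end{align}
In particular, if $\vtrue$ is fixed and $|\vtrue_{i,g}-\vest_{i,g}|\le\varepsilon\le1$ for all $i,g$, then $\Envy(\alloc)=O(\ell^{11}+\ell^5\varepsilon\sqrt k)$ with probability at least $1-\delta$.
\end{theorem}

\subsection{The Algorithm}\label{sec:algorithm}

Let $C_1$ be a sufficiently large absolute constant, and set
\[
d=\lceil C_0\ell^4\rceil+1,\qquad K=C_0\ell^{3/2},\qquad\tau=C_1\sqrt{d\ell},\qquad\lambda=8\sqrt d\,\tau K .
\]
Then $\tau K=O(\ell^4)$ and $\lambda=O(\ell^6)$. Since $h\le\ell$, the panels of Theorem~\ref{thm:panels} have at most $d-1$ members, and its vectors have norm at most $K$.

The algorithm works in phases. A phase draws disjoint \emph{pools} $T_1,\dots,T_n$ of equal size from the set $G$ of unallocated items. For $\beta\in\R^n$, let $f_\beta=\sum_i\beta_i\vest_i$. Let $f_\beta^j\in\R^{T_j}$ be the restriction of $f_\beta$ to $T_j$, minus its average on $T_j$. Each pool defines an inner product on $\R^n$,
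\[
Q_j(\beta,\beta')=\ip{f_\beta^j}{f_{\beta'}^j}+\lambda^2\ip{\beta}{\beta'} .
\]
Write $\|\beta\|_*=\sqrt{Q_1(\beta,\beta)}$, and note that $\|\beta\|_2\le\|\beta\|_*/\lambda$. Let $e_i$ be the $i$th standard basis vector, and let $\R^L$ be the subspace of vectors supported on $L$. Computing $Q_j$ on $\R^L$ requires only the answers of the agents in $L$ about $T_j$.

Everyone is asked about $T_1$, so all of $Q_1$ is known. We apply Theorem~\ref{thm:panels} in the Euclidean space $(\R^n,Q_1)$ to the unit vectors $e_i/\|e_i\|_*$, with $\zeta=(m+\lambda^2)^{-1/2}$ and failure probability $e^{-10\ell}$. Since $\|e_i\|_*\le1/\zeta$, a successful call gives panels $L_j$ and vectors $\theta_j\in\R^{L_j}$ with $\|\theta_j\|_*\le K$ and
\begin{equation}\label{eq:margin}
Q_1(e_i,\theta_i-\theta_j)\ge\rho_{ij}-1,\qquad\text{where}\quad\rho_{ij}=\min_{\beta\in\R^{L_j}}\|e_i-\beta\|_* .
\end{equation}

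Next we transfer the bias $\tau\theta_j$ from pool $1$ to pool $j$, as seen by the panel of $j$. For $\alpha_j\in\R^{L_j}$, consider the linear functional
\begin{equation}\label{eq:Delta}
\Delta_j(\beta)=\tfrac12f_\beta(T_j)+Q_j(\beta,\alpha_j)-\tfrac12f_\beta(T_1)-\tau Q_1(\beta,\theta_j).
\end{equation}
As $Q_j$ is positive definite, exactly one $\alpha_j\in\R^{L_j}$ makes $\Delta_j$ vanish on $\R^{L_j}$. It defines the fractional bundle $x_j=\frac12\one+f^j_{\alpha_j}$, whose entries sum to $|T_j|/2$. We round $x_j$ using the vectors
\begin{equation}\label{eq:z}
z_g=\frac1{\sqrt3}\left(e_g,\ \Bigl(\frac{f^j_{e_l}(g)}{2\sqrt d}\Bigr)_{l\in L_j},\ 1\right)\in\R^{T_j}\times\R^{L_j}\times\R,\qquad g\in T_j ,
\end{equation}
each of which has norm at most one.

\begin{algorithm}[ht]
\caption{\textsc{Allocate by Panels}}\label{alg:main}
\DontPrintSemicolon
\SetKwInOut{Input}{Input}\SetKwInOut{Output}{Output}
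\Input{Query access to $\vest\in[-1,1]^{n\times m}$, and $\delta\in(0,1/2]$.}
\Output{A balanced allocation $(A_1,\dots,A_n)$.}
Set $G\gets[m]$ and $A_1,\dots,A_n\gets\emptyset$.\;
\While{$|G|\ge2n$}{
Set $t\gets\lfloor|G|/(2n)\rfloor$. Draw uniformly random disjoint pools $T_1,\dots,T_n\subseteq G$ of size $2t$.\;
Ask every agent about every item of $T_1$.\;
Compute the panels $L_j$ and the vectors $\theta_j$ from $Q_1$, using Theorem~\ref{thm:panels}.\;
\For{$j\gets1,\dots,n$}{
Ask every agent in $L_j$ about every item of $T_j$.\;
Compute $\alpha_j$ and $x_j=\frac12\one+f^j_{\alpha_j}$, truncating entries of $x_j$ to $[0,1]$ if necessary.\;
Run the Gram--Schmidt walk on the vectors \eqref{eq:z} from $2x_j-\one$. Let $S_j'$ be the items with sign $+1$.\;
Add or remove as few items as possible to turn $S_j'$ into a set $S_j\subseteq T_j$ of size $t$.\;
Move the items of $S_j$ from $G$ to $A_j$.\;
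}
}
Deal out the items of $G$ as evenly as possible, and \Return{$(A_1,\dots,A_n)$}.\;
\end{algorithm}

\subsection{Analysis}\label{sec:analysis}

Fix a phase and condition on everything before it. Call an event \emph{likely} if it fails with probability at most $e^{-10\ell}$. The first lemma says that all pools look alike to every small group of agents. It is a standard concentration argument, and its proof appears in Appendix~\ref{app:pools}.

\begin{lemma}\label{lem:pools}
It is likely that, simultaneously for all $j\in[n]$, all $I\subseteq[n]$ with $|I|\le d$, and all $\beta,\beta'\in\R^I$,
\[
|f_\beta(T_j)-f_\beta(T_1)|\le\frac\tau6\|\beta\|_*
\qquad\text{and}\qquad
|Q_j(\beta,\beta')-Q_1(\beta,\beta')|\le\frac1{12K}\|\beta\|_*\|\beta'\|_* .
\]
\end{lemma}

Because the lemma covers all small sets $I$ at once, it applies to $L_j\cup\{i\}$ even though the panels depend on $T_1$. In the next three lemmas we work on the event that its conclusion holds and the call to Theorem~\ref{thm:panels} succeeds. For each pair $i,j$, write
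\[
e_i=\beta_{ij}+r_{ij},
\]
where $\beta_{ij}$ is the $Q_1$-orthogonal projection of $e_i$ onto $\R^{L_j}$. Then $r_{ij}\in\R^{L_j\cup\{i\}}$ and $\|r_{ij}\|_*=\rho_{ij}$. In an inner product with a vector indexed by $T_j$, a vector indexed by $[m]$ is understood to be restricted to $T_j$.

\begin{lemma}\label{lem:frac}
For all $i,j$, we have $\|f^j_{\alpha_j}\|_\infty\le1/2$, $\|f^j_{\alpha_j}\|_2\le3\tau K$, and
\[
\bigl|\ip{x_j}{\vest_i}-\tfrac12\vest_i(T_1)-\tau Q_1(e_i,\theta_j)\bigr|\le\tfrac12\tau\rho_{ij}+2\lambda\tau K .
\]
In particular, $x_j$ is not truncated.
\end{lemma}
\begin{proof}
Let $\xi=\alpha_j-\tau\theta_j\in\R^{L_j}$. By \eqref{eq:Delta}, $\Delta_j(\beta)=E(\beta)+Q_j(\beta,\xi)$, where
\[
E(\beta)=\tfrac12\bigl(f_\beta(T_j)-f_\beta(T_1)\bigr)+\tau\bigl(Q_j(\beta,\theta_j)-Q_1(\beta,\theta_j)\bigr).
\]
For $\beta\in\R^{L_j\cup\{i\}}$, Lemma~\ref{lem:pools} gives $|E(\beta)|\le\frac\tau6\|\beta\|_*$. Since $\Delta_j(\xi)=0$,
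\[
\tfrac{11}{12}\|\xi\|_*^2\le Q_j(\xi,\xi)=-E(\xi)\le\tfrac\tau6\|\xi\|_* ,
\]
so $\|\xi\|_*\le2\tau/11$. This has two consequences.

First, $\|\alpha_j\|_*\le2\tau K$. Hence $\|f^j_{\alpha_j}\|_2\le\sqrt{Q_j(\alpha_j,\alpha_j)}\le3\tau K$. Also $\|\alpha_j\|_2\le2\tau K/\lambda=1/(4\sqrt d)$, so $\|f^j_{\alpha_j}\|_\infty\le2\|\alpha_j\|_1\le1/2$.

Second, because $\Delta_j$ vanishes on $\R^{L_j}$,
\[
|\Delta_j(e_i)|=|\Delta_j(r_{ij})|\le\bigl(\tfrac16+\tfrac{13}{12}\cdot\tfrac2{11}\bigr)\tau\rho_{ij}\le\tfrac12\tau\rho_{ij}.
\]
The entries of $f^j_{\alpha_j}$ sum to zero, and therefore
\begin{align*}
\ip{x_j}{\vest_i}&=\tfrac12\vest_i(T_j)+Q_j(e_i,\alpha_j)-\lambda^2\ip{e_i}{\alpha_j}\\
&=\tfrac12\vest_i(T_1)+\tau Q_1(e_i,\theta_j)+\Delta_j(e_i)-\lambda^2\ip{e_i}{\alpha_j}.
\end{align*}
The last term has absolute value at most $\lambda^2\|\alpha_j\|_2\le2\lambda\tau K$.
\end{proof}

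We turn to the rounding. Let $y_j=\one_{S_j'}-x_j$. Suppose that $\phi\in\R^{T_j}$, $\beta\in\R^{L_j}$ and $c\in\R$ are determined before the walk starts; the algorithm need not know them. Apply Lemma~\ref{lem:gsw} and the Chernoff bound in the direction $(\phi,2\sqrt d\,\beta,c)$. It is likely that
\begin{equation}\label{eq:round}
|\ip{y_j}{\phi+f_\beta^j+c\one}|\le C_2\sqrt\ell\,\bigl(\|\phi\|_2+\sqrt d\,\|\beta\|_2+|c|\bigr),
\end{equation}
where $C_2$ is an absolute constant that does not depend on $C_1$. We take $C_1\ge6C_2$. The case $(\phi,\beta,c)=(0,0,1)$ shows it is likely that $S_j$ and $S_j'$ differ in at most $C_2\sqrt\ell$ items. We assume this for every $j$ as well.

\begin{lemma}\label{lem:phase}
On the intersection of $n^2$ further likely events, $\vest_i(S_j)-\vest_i(S_i)\le O(\ell^{10})$ for all $i,j$.
\end{lemma}
\begin{proof}
On $T_j$ we have $\vest_i=f^j_{r_{ij}}+f^j_{\beta_{ij}}+c\one$ for some $c\in[-1,1]$. Lemma~\ref{lem:pools} gives $\|f^j_{r_{ij}}\|_2\le2\rho_{ij}$. Moreover, $\|\beta_{ij}\|_2\le1+\rho_{ij}/\lambda$ and $\sqrt d\le\lambda$. So by \eqref{eq:round} it is likely that
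\[
|\ip{y_j}{\vest_i}|\le C_2\sqrt\ell\,(3\rho_{ij}+\sqrt d+1)\le\tfrac12\tau\rho_{ij}+\tau .
\]
Together with Lemma~\ref{lem:frac}, this gives
\[
\bigl|\vest_i(S_j)-\tfrac12\vest_i(T_1)-\tau Q_1(e_i,\theta_j)\bigr|\le\tau\rho_{ij}+O(\lambda\tau K).
\]
Use this for the pairs $(i,j)$ and $(i,i)$, and note that $\rho_{ii}=0$ because $i\in L_i$. By \eqref{eq:margin},
\[
\vest_i(S_j)-\vest_i(S_i)\le\tau\bigl(\rho_{ij}-Q_1(e_i,\theta_i-\theta_j)\bigr)+O(\lambda\tau K)\le\tau+O(\lambda\tau K)=O(\ell^{10}).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:noise}
Fix $\eta\in\R^m$, and let $N_\eta=\|\eta\|_2/\sqrt n+\sqrt\ell\,\|\eta\|_\infty$. On the intersection of $3n$ further likely events, every $j$ satisfies $|\eta(S_j)-\frac t{|G|}\eta(G)|=O(\ell^4N_\eta)$.
\end{lemma}
\begin{proof}
A pool contains at most a $1/n$ fraction of $G$. Apply Lemma~\ref{lem:bernstein} to $\eta$ and to its entrywise square, and then apply \eqref{eq:round} with $\phi=\eta|_{T_j}$. Each of the following is likely:
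\[
\bigl|\eta(T_j)-\tfrac{2t}{|G|}\eta(G)\bigr|=O(\sqrt\ell\,N_\eta),\qquad
\|\eta|_{T_j}\|_2=O(N_\eta),\qquad
|\ip{y_j}{\eta}|\le C_2\sqrt\ell\,\|\eta|_{T_j}\|_2 .
\]
Now $\eta(S_j')=\frac12\eta(T_j)+\ip{f^j_{\alpha_j}}{\eta}+\ip{y_j}{\eta}$. By Cauchy--Schwarz and Lemma~\ref{lem:frac}, the middle term has absolute value $O(\tau KN_\eta)=O(\ell^4N_\eta)$. Passing from $S_j'$ to $S_j$ changes the value by at most $C_2\sqrt\ell\,\|\eta\|_\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Each phase gives every agent the same number $t$ of items, so the allocation is balanced and the values of $t$ sum to at most $k$. By Theorem~\ref{thm:panels}(a), an agent is asked about at most $2t(1+C_0h^7)$ items in a phase, and hence about $O(k\log^7n)$ items in total. A phase halves $\lfloor|G|/n\rfloor$, rounding up, so there are $O(\ell)$ phases. Each takes polynomial time.

Apply Lemma~\ref{lem:noise} to each $\eta_i$. A phase then relies on at most $2+n+4n^2\le6m^2$ likely events, and there are at most $m$ phases. The total failure probability is at most $6m^3e^{-10\ell}\le\delta$. Summing Lemmas~\ref{lem:phase} and~\ref{lem:noise} over the phases gives \eqref{eq:reported} and \eqref{eq:robust}, since the last line of the algorithm adds at most two items to each bundle. For the final claim, take $\eta_i=\vtrue_i-\vest_i$, which has $\|\eta_i\|_2/\sqrt n\le\varepsilon\sqrt k$.
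\end{proof}

\subsection{Applications of Theorem~\ref{thm:main}}\label{sec:applications}

We keep the notation $\delta$, $\ell$ and $q_0$. One observation will be used repeatedly: for values in $[0,1]$, a uniformly random balanced allocation needs no questions and, by Lemma~\ref{lem:bernstein}, has envy $O(\ell\sqrt k)$ with probability at least $1-\delta$.

\subsubsection*{Pairwise Comparisons and Noisy Ratings}

\begin{application}[BTL comparisons]\label{app:btl}
Let $\vtrue\in[0,1]^{n\times m}$ and $q\ge0$. With at most $q$ BTL comparisons per agent, one can compute in time polynomial in $m$, $q$ and $\ell$ an allocation that, with probability at least $1-\delta$, has
\[
\Envy(\alloc)=O\Bigl(\ell^{11}+\ell^9\frac{k}{\sqrt{k+q}}\Bigr).
\]
\end{application}
\begin{proof}
We may assume $q_0\ge k$. If $q<q_0$, then $k/\sqrt{k+q}=\Omega(\sqrt k/\ell^{7/2})$, so a random balanced allocation suffices.

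Otherwise let $r=\lfloor q/q_0\rfloor$. Define a matrix $\vest$ by setting $\vest_{i,1}=0$ and, for $g\ne1$, letting agent $i$ compare $g$ with item $1$ a total of $r$ times. Truncate the fraction of wins of $g$ to $[\frac1{1+e},\frac e{1+e}]$, call the result $\hat p$, and set $\vest_{i,g}=\log\frac{\hat p}{1-\hat p}\in[-1,1]$. Run Algorithm~\ref{alg:main} with parameter $\delta/2$, performing the comparisons for an entry only when it is first read. Each agent makes at most $rq_0\le q$ comparisons.

For the analysis, draw the outcomes for all entries in advance. Then $\vest$ is independent of the algorithm's coins. Write $\vtrue_i=\vest_i+\eta_i+\vtrue_{i,1}\one$. We always have $\|\eta_i\|_\infty\le2$. The map $\hat p\mapsto\vest_{i,g}$ is $O(1)$-Lipschitz on the interval above, so Hoeffding's inequality gives $\max_i\|\eta_i\|_\infty=O(\sqrt{\ell/r})$ with probability at least $1-\delta/2$. Condition on such a matrix $\vest$. As in \citet{dang}, balancedness ensures that the unknown shift $\vtrue_{i,1}\one$ adds at most $1$ to the envy. Theorem~\ref{thm:main} then bounds the envy by $O(\ell^{11}+\ell^5\sqrt{k\ell/r})$. Finally, $1/r\le2q_0/q=O(k\ell^7/(k+q))$.
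\end{proof}

\begin{application}[Gaussian ratings]\label{app:gauss}
Let $\vtrue\in[0,1]^{n\times m}$, $\sigma\ge0$ and $q\ge q_0$. With at most $q$ Gaussian ratings per agent, one can compute in time polynomial in $m$, $q$ and $\ell$ an allocation with $\Envy(\alloc)=O(\ell^{11}+\ell^9\sigma k/\sqrt q)$, with probability at least $1-\delta$.
\end{application}
\begin{proof}
Let $\vest_{i,g}$ be the average of $r=\lfloor q/q_0\rfloor$ ratings, truncated to $[0,1]$. Every error is at most $1$, and with probability at least $1-\delta/2$ every error is $O(\sigma\sqrt{\ell/r})$. Conclude as in the previous proof.
\end{proof}

\subsubsection*{Exact Answers and Unbounded Values}

\begin{application}[Envy-freeness up to few goods]\label{app:efc}
For arbitrary nonnegative additive valuations, a randomized polynomial-time algorithm asks each agent for the exact values of $O(k\log^7n)$ items and, with probability at least $1-\delta$, returns a balanced EF$c$ allocation with $c=O(\ell^{11})$.
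\end{application}
\begin{proof}
Let $b=\lceil C_3\ell^{11}\rceil$ for a large absolute constant $C_3$. If $k\le4b$, every balanced allocation is EF$c$ with $c=4b$. Assume that $k>4b$.

For agent $i$, rank the items by decreasing value, breaking ties by index. Ask her about a uniformly random set of $\lceil k\rceil$ items. Let $g_i$ be the $b$th best of these, let $t_i$ be its value, and let $P_i$ be the set of all items that she ranks at least as high as $g_i$. In expectation, the sample contains at most $b/2$ of her top $\lfloor bn/4\rfloor$ items, and between $4b$ and $8b$ of her top $4bn$ items. By Lemma~\ref{lem:bernstein}, with probability at least $1-\delta/2$ we have $bn/4\le|P_i|\le4bn$ for all $i$. Condition on such samples.

Run Algorithm~\ref{alg:main} with parameter $\delta/2$ on $\vest_{i,g}=\min\{\vtrue_{i,g}/t_i,1\}$, taking $\vest_i=0$ if $t_i=0$. Apply \eqref{eq:robust} to $\eta_i=\one_{P_i}$. For each $i$, the numbers $|A_j\cap P_i|$ differ from one another by $O(\ell^5\sqrt b)\le b/8$. Their average lies in $[b/4,4b]$, so
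\[
b/8\le|A_j\cap P_i|\le5b\qquad\text{for all }i,j.
\]
If $t_i=0$, then $\vtrue_i(A_j\setminus P_i)=0$. Otherwise, by \eqref{eq:reported},
\[
\vtrue_i(A_j\setminus P_i)=t_i\bigl(\vest_i(A_j)-|A_j\cap P_i|\bigr)\le t_i\bigl(\vest_i(A_i)+O(\ell^{11})-b/8\bigr)\le t_i\,\vest_i(A_i)\le\vtrue_i(A_i).
\]
Thus the allocation is EF$c$ with $c=5b$.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

Section~\ref{sec:minimax} shows that the preceding bounds are tight up to polylogarithmic factors. Section~\ref{sec:constant} shows that constant envy is out of reach with so few questions.

\subsection{The Optimal Envy}\label{sec:minimax}

For each model of Section~\ref{sec:prelim}, let $\mathcal E(q)$ be the infimum, over algorithms that ask each agent at most $q$ questions, of the worst-case value of $\E[\Envy(\alloc)]$. The worst case is over $\vtrue\in[0,1]^{n\times m}$ and, for worst-case noise, also over $\vest$.

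One family of instances serves for all three models. Let $\xi\in\{-1,1\}^m$ be uniformly random and let $a\in[0,1/2]$. All agents have the same values $\vtrue_{i,g}=\frac12+a\xi_g$. The \emph{transcript} of an algorithm consists of its coins and the answers it receives.

\begin{lemma}\label{lem:info}
Suppose that the signs $\xi_g$ are independent given the transcript, and that the mutual information between $\xi$ and the transcript is at most $m/4$ bits. Then $\E[\Envy(\alloc)]=\Omega(a\sqrt k)$.
\end{lemma}
\begin{proof}
Call an item \emph{uncertain} if the posterior probability that $\xi_g=1$ lies in $[0.1,0.9]$. Every other item has posterior entropy at most half a bit. The expected total posterior entropy is at least $3m/4$ bits, so the expected number of uncertain items is at least $m/2$. Hence, with probability at least $1/3$, there are at least $m/4$ of them.

Fix such a transcript. It determines the allocation, and some bundle $A_j$ contains $s\ge k/4$ uncertain items. Take any $i\ne j$ and let $D=\vtrue_i(A_j)-\vtrue_i(A_i)$. The agents are identical, so $\Envy(\alloc)\ge|D|$.

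Let $\xi'$ be an independent sample from the posterior, and let $D'$ be the corresponding difference. Given the set of coordinates where $\xi$ and $\xi'$ disagree, $D-D'$ is $2a$ times a sum of independent uniform signs, one for each disagreement in $A_i\cup A_j$. Let $Y\le s$ count the disagreements among the uncertain items of $A_j$. Then $\E Y\ge0.18s$, and Khintchine's inequality gives
\[
\E|D|\ge\tfrac12\E|D-D'|=\Omega(a)\cdot\E\sqrt Y\ge\Omega(a)\cdot\E Y/\sqrt s=\Omega(a\sqrt k).\qedhere
\]
\end{proof}

\begin{theorem}[Optimal envy]\label{thm:minimax}
Let $m\ge n\ge2$, and let $q_0=O(k\log^7n)$ be as in Theorem~\ref{thm:main}.
\begin{enumerate}[label=(\alph*)]
\item For BTL comparisons and every $q\ge0$, $\ \mathcal E(q)=\widetilde\Theta\bigl(1+k/\sqrt{k+q}\bigr)$.
\item For Gaussian ratings with $\sigma\ge0$ and $q\ge q_0$, $\ \mathcal E(q)=\widetilde\Theta\bigl(1+\min\{\sqrt k,\ \sigma k/\sqrt q\}\bigr)$.
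\item For worst-case noise with $\varepsilon\in[0,1]$ and $q\ge q_0$, $\ \mathcal E(q)=\widetilde\Theta\bigl(1+\varepsilon\sqrt k\bigr)$.
\item For Gaussian ratings or worst-case noise with $q\le k/4$, $\ \mathcal E(q)=\widetilde\Theta(\sqrt k)$, even if the answers are exact.
\end{enumerate}
The lower bounds lose only constant factors. They hold even if the algorithm may distribute its $nq$ questions freely among the agents.
\end{theorem}

\begin{proof}
The upper bounds follow from Theorem~\ref{thm:main}, Applications~\ref{app:btl} and~\ref{app:gauss}, and the random balanced allocation. For (c), first truncate the answers to $[0,1]$. We take $\delta=1/m$, so that failures add at most $1$ to the expected envy.

For the lower bounds, first note that $\mathcal E(q)\ge1$: let everyone value one common item at $1$ and all other items at $0$. For the remaining terms we use Lemma~\ref{lem:info}. In (c), set $\vest_{i,g}=1/2$ and $a=\varepsilon/2$, so that the transcript is independent of $\xi$.

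Now suppose that, given the past, the distribution of each answer depends on a single sign $\xi_g$. Then the likelihood of a transcript factorizes over the items, so the signs are independent given the transcript. By the chain rule, the mutual information is the sum of the conditional contributions of the answers. Each contribution is at most one bit. By convexity, it is also at most the larger of the two Kullback--Leibler divergences between the answer's distributions under $\xi_g=1$ and $\xi_g=-1$.

In (d), take $a=1/2$, with $\vest=\vtrue$ in the case of worst-case noise. There are at most $nq\le m/4$ answers, so the lemma applies.

In (b) with $\sigma>0$, each divergence equals $2a^2/\sigma^2$. The lemma applies with $a=c\min\{1,\sigma\sqrt{k/q}\}$ for a small absolute constant $c>0$.

In (a), we give the algorithm more information. When it compares $g$ with $g'$, we reveal independent exponential variables with rates $e^{1/2+a\xi_g}$ and $e^{1/2+a\xi_{g'}}$. Declaring the item with the smaller variable the winner reproduces the BTL answer. Each of these at most $2nq$ variables depends on one sign, and its two divergences are $e^{\pm2a}-1\mp2a\le4a^2$. The lemma applies with $a=c\sqrt{k/(k+q)}$.
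\end{proof}

\subsection{The Cost of Constant Envy}\label{sec:constant}

\begin{theorem}\label{thm:constant}
Let $c\ge1$ be an integer, and suppose that $n\ge(1600c)^c$ and $k\ge4c$. Consider an algorithm that asks each agent for at most $q=kn^{1/c}/(1600c)$ exact item values. On some instance with values in $\{0,1\}$, it has $\Envy(\alloc)\ge c$ with probability greater than $1/3$.
\end{theorem}
\begin{proof}
The assumptions give $k\le q\le m/1600$. Choose an agent $i$ uniformly at random. She values each item at $1$ independently with probability $p=1/(100q)$, and all other values are $0$. It suffices to bound the failure probability on this random instance for each fixed choice of the algorithm's coins.

Run the algorithm on the all-zero instance. Let $\alloc$ be its output and let $J_i$ be the set of items about which it asks agent $i$. With probability at least $1/2$ we have $|A_i|\le2k$, and hence $|J_i\cup A_i|\le3q$. Fix such an $i$. With probability at least $0.97$, she values nothing in $J_i\cup A_i$. In that case the algorithm outputs $\alloc$ on the true instance too, and $\vtrue_i(A_i)=0$.

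Cut the sets $A_j\setminus J_i$, for $j\ne i$, into blocks of size $s=\lceil k/4\rceil\le k/2$, discarding fewer than $k/4$ items from each set. At least $m-3q-m/4\ge m/2$ items remain, so there are at least $n$ blocks. A block contains at least $c$ items valued by $i$ with probability at least
\[
\binom scp^c(1-p)^s\ge0.99\Bigl(\frac{k}{400cq}\Bigr)^c=0.99\cdot\frac{4^c}n\ge\frac{3.9}n .
\]
These events are independent of each other and of the values on $J_i\cup A_i$. One of them occurs with probability at least $1-e^{-3.9}\ge0.97$. So the envy is at least $c$ with probability at least $\frac12\cdot0.97^2>\frac13$.
\end{proof}

For binary values, envy at least $c$ violates EF$(c-1)$. So for large $n$ and $k\ge8$, EF1 requires a budget of $\Omega(k\sqrt n)$ item values per agent. For large $n$ and $k\ge\log n$, the budget $O(k\log^7n)$ of Theorem~\ref{thm:main} forces envy $\Omega(\log n/\log\log n)$.

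\appendix

\section{Missing proofs from Section~\ref{sec:panels}}\label{app:time}

\begin{proof}[Proof of the algorithmic part of Theorem~\ref{thm:panels}]
Here ``polynomial'' means polynomial in $n$ and $1/\zeta$. Apart from linear algebra, the construction uses the quantities $\nabla F$, $w_j$, $w_j^H$, $\E_{\nu'}|s_i|$, $M_i$ and $\bar x$. As long as $\psi$ is polynomially bounded, each is a Gaussian expectation of an explicit function with polynomial second moment, or a ratio of two such expectations with denominator at least $1/(2n)$. A median of sample means therefore estimates each of them to any inverse-polynomial accuracy, at a cost logarithmic in the inverse failure probability. We use fresh samples for every estimate, and check that estimates suffice at each step.

\emph{The offsets.} Start from $\psi=0$, where $F(0)\le\log n+B\sqrt{2\log n}$. Estimate $\nabla F$ by a vector $\hat g$ with error at most $R/(40n)$. If $\|\hat g\|_2\le3R/(40n)$, stop; then $\|\nabla F\|_2\le R/(10n)$, as Lemma~\ref{lem:equal} requires. Otherwise the step $-\hat g/(R^2+1)$ decreases $F$ by at least $\|\hat g\|_2^2/(6(R^2+1))$. Since $F\ge0$, there are polynomially many steps. Each has polynomial length, so $\psi$ stays polynomially bounded.

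\emph{The tests.} The numbers $b_i$ in Step~1 and the rule for skipping agents in Section~\ref{sec:load} were defined to allow inverse-polynomial error.

\emph{Step 3.} Since $\rho_i\le B$, we can find estimates $\tilde M_i\ge0$ with $\sum_i|\tilde M_i-M_i|\rho_i\le\sqrt\kappa/2$. The known vector $\tilde y=\sum_i\tilde M_i\Pi(a_j-a_i)$ is within $\sqrt\kappa/2$ of $\Pi y$, and $\sum_i\tilde M_i\rho_i\le2\Gamma$. Apply the sampling argument to $\tilde y$ with $64D'$ draws. With probability at least $3/4$, $\tilde y$ is within $\sqrt\kappa/2$ of the span of the drawn vectors. This can be checked, and we repeat until it holds.

\emph{The vectors.} From an estimate of $\bar x$ we compute a vector in $W$ within $\zeta/(128\Gamma)$ of $\vartheta$. It satisfies \eqref{eq:cell} with $2\zeta$ in place of $\zeta$, so it suffices to run the construction with $\zeta/2$.

Finally, if the computation exceeds its time bound or its output violates (a), return $L_j=\{j\}$ and $\theta_j=0$ for all $j$.
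\end{proof}

\section{Missing proofs from Section~\ref{sec:main}}\label{app:pools}

\begin{proof}[Proof of Lemma~\ref{lem:pools}]
Let $\tilde f_\beta\in\R^G$ be the restriction of $f_\beta$ to $G$, minus its average on $G$. With $p=2t/|G|$, define the positive definite quadratic form
\[
Q(\beta)=p\|\tilde f_\beta\|_2^2+\lambda^2\|\beta\|_2^2 .
\]
It does not depend on the pools. Put $x=20d\ell$ and $b=2\sqrt d/\lambda$. For large $C_1$,
\[
b\sqrt x=\frac{\sqrt{20}}{4C_1K}\le\frac1{1000K}.
\]

Fix $j$, a set $I$ of size $\min\{d,n\}$, and $\beta\in\R^I$ with $Q(\beta)=1$. Then $p\|\tilde f_\beta\|_2^2\le1$ and $\|\tilde f_\beta\|_\infty\le2\|\beta\|_1\le b$. Apply Lemma~\ref{lem:bernstein} to $\tilde f_\beta$ and to its entrywise square. With probability at least $1-4e^{-x}$,
\begin{equation}\label{eq:net}
|\tilde f_\beta(T_j)|\le2\sqrt x
\qquad\text{and}\qquad
\Bigl|\sum_{g\in T_j}\tilde f_\beta(g)^2-p\|\tilde f_\beta\|_2^2\Bigr|\le2b\sqrt x .
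\end{equation}
The $Q$-unit sphere of $\R^I$ has a $\frac14$-net with at most $9^d$ points. A union bound over $j$, $I$ and the net gives failure probability at most $4n(9n)^de^{-x}\le e^{-10\ell}$. The supremum of the absolute value of a linear or quadratic form on the sphere is at most twice its maximum on a $\frac14$-net. So \eqref{eq:net} holds on the whole sphere with both right-hand sides doubled.

Centering $\tilde f_\beta$ on $T_j$ decreases its sum of squares there by
\[
\tilde f_\beta(T_j)^2/(2t)\le b\,|\tilde f_\beta(T_j)|\le4b\sqrt x .
\]
By homogeneity, all $\beta\in\R^I$ and all $j$ therefore satisfy
\[
|Q_j(\beta,\beta)-Q(\beta)|\le8b\sqrt x\,Q(\beta)\le\frac{Q(\beta)}{125K}.
\]
Taking $j=1$ gives $Q(\beta)\le2\|\beta\|_*^2$. Consequently,
\[
|Q_j(\beta,\beta)-Q_1(\beta,\beta)|\le\frac{4\|\beta\|_*^2}{125K}\le\frac{\|\beta\|_*^2}{12K}.
\]
A symmetric bilinear form on a Euclidean space has the same norm as its quadratic form, so the second claim of the lemma follows. For the first, the pools have equal size, so
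\[
|f_\beta(T_j)-f_\beta(T_1)|=|\tilde f_\beta(T_j)-\tilde f_\beta(T_1)|\le8\sqrt{xQ(\beta)}\le12\sqrt x\,\|\beta\|_*\le\frac\tau6\|\beta\|_*
\]
when $C_1$ is large.
\end{proof}

\end{document}
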